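# Stable Pseudo Maximum Likelihood for GARCH Models with a Fixed Innovation Law: Slow Rates and a Threshold at the Cauchy Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stable pseudo maximum likelihood estimator of a stationary GARCH$(p,q)$ model whose iid innovations have a fixed law, not necessarily stable. Let $\underline\alpha$ be the smallest stable index allowed in the fit, and suppose that the symmetric law of this index is a candidate. If $1<\underline\alpha<2$, no polynomial rate holds throughout a stable domain of attraction. For every integer $m\ge2$ we construct a smooth, symmetric, infinitely divisible innovation law, with any prescribed tail index in $(0,2)$, for which the dynamic coefficients are estimated at the exact rate $n^{-1/(4m-2)}$. For the symmetric pseudo likelihood with index range $[\underline\alpha,2]$, the threshold $\underline\alpha=1$ is sharp. When $\underline\alpha\le1$, the estimator of these coefficients is $\sqrt n$-consistent, and asymptotically normal after studentization, for every innovation law with infinite variance, a fractional moment and no atom at zero. The proof rests on a monotone likelihood ratio property of symmetric stable laws in their index.

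## 1 Introduction

The conditionally heteroscedastic models of Engle (1982) and Bollerslev (1986) are usually fitted by Gaussian quasi maximum likelihood. This estimator is consistent and asymptotically normal without knowledge of the innovation law, provided that the law has a fourth moment; see Berkes et al. (2003) and Francq and Zakoïan (2004). Financial residuals often have heavier tails, and Liu and Brorsen (1995), among others, replaced the Gaussian density by a stable one. For exactly stable innovations, the maximum likelihood estimator was studied by Lepage (2012) and by Tao et al. (2024).

Lepage (2012) also looks for a stable counterpart of the Gaussian robustness property, in terms of domains of attraction. The result stated there concerns a triangular array: the innovation density tends to a stable density as the sample grows, typically because each innovation is a normalized sum of a growing number of shocks. The natural improvement is to treat one fixed innovation law in the domain of attraction. We show where this improvement fails and where it holds.

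The general theory of non-Gaussian quasi likelihoods does not answer the question; see Newey and Steigerwald (1997), Berkes and Horváth (2004), Francq et al. (2011) and Fan et al. (2014). Its normality results assume that the expected criterion has a unique maximizer in the scale, with nonzero curvature. The usual sufficient condition is that the scale score $xf'(x)/f(x)$ decreases in $|x|$. This condition fails for every symmetric stable density with $1<\alpha<2$.

We prove that the conclusion can fail as well. If the index is kept above one, the estimator can converge at an arbitrarily slow polynomial rate, whether or not skewness and location are also fitted (Theorem 3.1). If the symmetric likelihood is maximized over an index range containing $[1,2]$, the curvature is automatically nonzero and uniqueness is not needed (Theorem 4.1). This remains true when the fitted index lies in $(1,2)$.

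We work with the model
$$
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=1+\sum_{i=1}^q a_{0i}\epsilon_{t-i}^2+\sum_{j=1}^p b_{0j}\sigma_{t-j}^2, \tag{1.1}
$$
where $p,q\ge1$ and $(\eta_t)$ is iid with unknown scale. As in Fan et al. (2014), the intercept is set to one. The dynamic parameter $\theta_0=(a_{01},\dots,a_{0q},b_{01},\dots,b_{0p})'$ is then free of any convention on the scale of $\eta_t$.

Section 2 gives the properties of stable laws that we need. Section 3 defines the estimator and presents the examples. Section 4 treats index ranges that reach one. The proofs are in Section 5.

## 2 Properties of stable distributions

For $\psi=(\alpha,\beta,\mu)$, let $f(\cdot,\psi)$ be the stable density of unit scale in the (M) parametrization of Zolotarev (1986). Its characteristic function is
$$
\exp\{-|u|^\alpha+i\vartheta u(|u|^{\alpha-1}-1)+i\mu u\},\qquad \vartheta=\beta\tan(\pi\alpha/2).
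$$
We use only two families. The first consists of the symmetric densities $f_\alpha=f(\cdot,\alpha,0,0)$, $0<\alpha\le2$, for which $\vartheta=0$. The second is indexed by $\psi\in(1,2]\times(-1,1)\times\mathbb R$. In each family $f$ is positive and smooth in all variables, and $f(-x,\alpha,\beta,\mu)=f(x,\alpha,-\beta,-\mu)$.

We need the expansion of Bergström (1952) in the following form. For $X=x-\mu+\vartheta>0$, rotating the path in the inversion formula gives
$$
f(x,\psi)=X^{-1-\alpha}\Phi(X^{-\alpha},\psi),\qquad
\Phi(z,\psi)=\frac1\pi\operatorname{Re}\int e^{-iu}\,\frac{e^{-z(1-i\vartheta)u^\alpha}-1}{z}\,du, \tag{2.1}
$$
where the integral is taken along a ray slightly below the positive axis. The function $\Phi$ is smooth up to $z=0$. With $c_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$,
$$
\Phi(0,\psi)=(1+\beta)c_\alpha,\qquad \partial_z\Phi(0,\alpha,0,0)=-\frac{\Gamma(1+2\alpha)\sin(\pi\alpha)}{2\pi}. \tag{2.2}
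$$
Put $\ell(s,\psi;x)=s+\log f(e^sx,\psi)$. We write partial derivatives as subscripts. Two facts follow from (2.1), uniformly on compact parameter sets in either family.

**P1.** $f(x,\psi)\le K(1+|x|)^{-1-\alpha}$.

**P2.** If $\alpha$ stays away from 2, every derivative of $\ell$ in $(s,\psi)$ that involves $s$ is bounded. The function $\ell$ and its other derivatives are $O(1+|s|+\log^+|x|)$.

Define the scale score, and a combination of it with the index score, by
$$
R_\alpha(x)=1+\frac{xf_\alpha'(x)}{f_\alpha(x)},\qquad
S_\alpha(x)=-\alpha\,\frac{\partial\log f_\alpha}{\partial\alpha}(x)-\frac2\alpha R_\alpha(x).
$$
For $1<\alpha<2$, (2.2) shows that $R_\alpha$ tends to $-\alpha$ from below, so it is not monotone on $(0,\infty)$.

**Theorem 2.1.** *(i) If $0<\alpha\le1$, then $R_\alpha'(x)<0$ for all $x>0$.*

*(ii) If $1<\alpha<2$, then $S_\alpha'(x)>0$ for all $x>0$.*

**Remark 2.1.** Let $p_\alpha$ have characteristic function $\exp(-e^2|u|^\alpha)$. Then $\partial_\alpha\log p_\alpha(x)=-S_\alpha(e^{-2/\alpha}x)/\alpha$. By (ii), the ratio $p_{\alpha'}(x)/p_\alpha(x)$ is strictly increasing in $|x|$ whenever $1\le\alpha'<\alpha\le2$.

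**Remark 2.2.** Part (i) follows quickly from a theorem of Simon (2011). Likelihood ratios within a single stable semigroup are studied by Simon (2016). Part (ii) compares different indices and is, to our knowledge, new. Its proof applies to a signed function the factorization used by Simon (2015) and Kwaśnicki (2020) to prove that stable densities are bell-shaped.

The examples use the following description of the tail.

**Proposition 2.1.** *Let $1<\alpha<2$ and $H(y)=\log\{e^{(1+\alpha)y}f_\alpha(e^y)/c_\alpha\}$. The function $H$ is analytic, is bounded above and has bounded derivatives. Moreover:*

* *$H(y)=(1+\alpha)y+O(1)$ and $H''(y)=O(e^{2y})$ as $y\to-\infty$;*
* *$H^{(j)}(y)\sim d(-\alpha)^je^{-\alpha y}$ as $y\to+\infty$, for some $d>0$ and all $j\ge0$;*
* *for some $y_1$, $H<0$ on $(-\infty,y_1)$ and $H>0$ on $(y_1,\infty)$.*

## 3 When the index is kept above one

For $\theta=(a_1,\dots,a_q,b_1,\dots,b_p)'$, let $\mathcal A_\theta(z)=\sum a_iz^i$ and $\mathcal B_\theta(z)=1-\sum b_jz^j$. We use the following assumptions.

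**A1.** $\Theta$ is a compact subset of $\{\theta\in(0,\infty)^{p+q}:\sum b_j<1\}$, and $\theta_0$ is an interior point. The polynomials $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ have no common root.

**A2.** $\mathbb P[\eta_t=0]=0$, $E\eta_t^2=\infty$, and $E|\eta_t|^r<\infty$ for some $r>0$.

**A3.** $(\epsilon_t)$ is a causal, strictly stationary and ergodic solution of (1.1), and $E\sigma_t^r<\infty$ for some $r>0$.

Assumption **A2** holds for every law without an atom at zero in the domain of attraction of a non-Gaussian stable law.

Let $\tilde\sigma_t(\theta)$ be computed from the recursion in (1.1), with parameter $\theta$ and fixed nonnegative initial values. Given a compact set $\Psi$ of stable parameters, the estimator is any measurable solution of
$$
(\hat\theta_n,\hat s_n,\hat\psi_n)=\underset{\Theta\times\mathbb R\times\Psi}{\operatorname{argmax}}\ \frac1n\sum_{t=1}^n\log\left\{\frac{e^s}{\tilde\sigma_t(\theta)}f\left(\frac{e^s\epsilon_t}{\tilde\sigma_t(\theta)},\psi\right)\right\}. \tag{3.1}
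$$
This is the criterion of Lepage (2012), whose intercept is $\omega=e^{-2s}$ and whose ARCH coefficients are $\omega a_i$. Define
$$
g(s,\psi)=E\,\ell(s,\psi;\eta_t),\qquad \mathcal K=\underset{\mathbb R\times\Psi}{\operatorname{argmax}}\ g .
$$
Thus $\mathcal K$ indexes the Kullback–Leibler projections of the innovation law on the candidate stable laws. In this section we suppose:

**B1.** $\Psi$ is a compact subset of $(1,2]\times(-1,1)\times\mathbb R$. Its smallest index $\underline\alpha$ is less than 2, and $\psi_*=(\underline\alpha,0,0)\in\Psi$.

**Theorem 3.1.** *Assume **A1** and **B1**, and fix an integer $m\ge2$ and $\alpha_0\in(0,2)$. There is a symmetric, infinitely divisible innovation law, with a positive $C^\infty$ density and with $\mathbb P[\eta_t>x]\sim Kx^{-\alpha_0}$ for some $K>0$, such that the following holds. Model (1.1) has a solution satisfying **A3**, the set $\mathcal K$ is a single point, $\hat\theta_n\to\theta_0$ a.s., and*
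$$
n^{1/(4m-2)}(\hat\theta_n-\theta_0)\ \xrightarrow{\ \mathcal L\ }\ W,
$$
*where $W$ has a Lebesgue density on $\mathbb R^{p+q}$.*

**Remark 3.1.** Since $W$ has a density, the rate is exact for every coordinate, including each $b_j$. The theorem gives the rates $n^{-1/6},n^{-1/10},n^{-1/14},\dots$ The limit is described in (5.7).

**Remark 3.2.** For every $k$, the innovation we construct is a sum of $k$ iid shocks that have a smooth density of bounded variation and Pareto tails of index $\alpha_0$. Hence no fixed number of summands, however large, can replace the growing number used by Lepage (2012) for all such shocks.

**Remark 3.3.** The true tail index $\alpha_0$ may be interior to the index range, but the fitted index tends to the endpoint $\underline\alpha$. By Lemma 5.7, the scale curvature of the symmetric criterion cannot vanish at a maximizer with interior index.

## 4 When the index range reaches one

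We now use the symmetric pseudo likelihood. The innovations themselves need not be symmetric or have a density.

**B2.** $\Psi=[\underline\alpha,2]\times\{0\}\times\{0\}$ with $0<\underline\alpha\le1$.

Let $\sigma_t(\theta)$ be the stationary version of $\tilde\sigma_t(\theta)$. For $\xi=(s,\psi)$, put
$$
\Sigma=\operatorname{Var}\frac{\partial\log\sigma_t}{\partial\theta}(\theta_0),\qquad
\tau^2(\xi)=\frac{E\,\ell_s(\xi;\eta_t)^2}{\{E\,\ell_{ss}(\xi;\eta_t)\}^2}.
$$
Let $\hat\Sigma_n$ and $\hat\tau_n^2$ be their empirical versions, computed from $\tilde\sigma_t$, the estimates (3.1) and the residuals $\epsilon_t/\tilde\sigma_t(\hat\theta_n)$.

**Theorem 4.1.** *Under **A1–A3** and **B2**, we have $\hat\theta_n\to\theta_0$ a.s. The set $\mathcal K$ is compact, $0<\tau<\infty$ on $\mathcal K$, and*
$$
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\ \mathcal L\ }\tau(\xi_*)\Sigma^{-1/2}Z,\qquad
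\sqrt n\,\hat\tau_n^{-1}\hat\Sigma_n^{1/2}(\hat\theta_n-\theta_0)\xrightarrow{\ \mathcal L\ }Z .
$$
*Here $Z\sim\mathcal N(0,I_{p+q})$, and $\xi_*$ is a random point of $\mathcal K$ independent of $Z$.*

**Corollary 4.1.** *Assume **A1** and let $\Psi=[\underline\alpha,2]\times\{0\}\times\{0\}$ with $0<\underline\alpha<2$. Consider the innovation laws in the domain of attraction of a non-Gaussian stable law for which **A2** and **A3** hold. Then $\hat\theta_n$ is $\sqrt n$-consistent for all of them if and only if $\underline\alpha\le1$.*

**Remark 4.1.** The slow rates of Theorem 3.1 belong to the estimator and are not an information bound. On the same data, the estimator of Theorem 4.1 is $\sqrt n$-consistent.

**Remark 4.2.** We do not decide the case in which $\underline\alpha\le1$ and $\beta$ or $\mu$ is also fitted.

## 5 Proofs

Outside Section 5.1, $K>0$, $c>0$ and $\rho\in(0,1)$ denote constants that may change at each occurrence. In almost sure bounds, $K$ may be random.

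### 5.1 Proof of Theorem 2.1 and Proposition 2.1

Put $h=\alpha/2$, and let $\gamma=\gamma_h$ be the positive stable density with Laplace transform $e^{-\lambda^h}$. Define
$$
\mathcal MG(x)=\int_0^\infty(4\pi y)^{-1/2}e^{-x^2/(4y)}G(y)\,dy .
$$
Then $f_\alpha=\mathcal M\gamma$. The functions $\gamma$, $\partial_h\gamma$ and $(y\gamma)'$ are bounded, and are $O(y^{-1-h}\log y)$ at infinity, locally uniformly in $h$. Differentiation in the scale and in the index therefore gives
$$
R_\alpha f_\alpha=\mathcal M[2(y\gamma)'],\qquad \alpha\,\partial_\alpha f_\alpha=\mathcal M[h\,\partial_h\gamma]. \tag{5.1}
$$
Since $\mathcal MG$ is a Laplace transform in $x^2$, Laguerre's rule of signs applies (Pólya and Szegő, 1976, Part V, Problem 80). It states that if $G\not\equiv0$ is continuous and has at most $k$ sign changes, then $\mathcal MG$ has at most $k$ zeros in $(0,\infty)$, counted with multiplicity.

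*Proof of Theorem 2.1(i).* Simon (2011) proves that $u\mapsto\gamma_h(e^u)$ is log-concave if $h\le1/2$. So $2(y\gamma)'-c\gamma$ has at most one sign change for each real $c$. By (5.1), every positive zero of $R_\alpha-c$ is simple. Thus $R_\alpha'$ does not vanish on $(0,\infty)$. It is negative because $R_\alpha(0)=1$ and $R_\alpha(\infty)=-\alpha$. ∎

*Proof of Proposition 2.1.* Analyticity follows from $f_\alpha=\mathcal M\gamma$. The estimates follow from (2.1), (2.2) and the smoothness and evenness of $f_\alpha$.

For $1/2<h<1$, the duality law (Feller, 1971, XVII.6, Lemma 2) gives $y^{1+h}\gamma(y)=\gamma^*(y^{-h})$, where $\gamma^*$ is a stable density of index $1/h$. Stable densities are unimodal (Yamazato, 1978), so $G(y)=\gamma(y)-\gamma^*(0)y^{-1-h}$ has at most one sign change. By scaling, $\mathcal M[\gamma^*(0)y^{-1-h}]$ is a multiple of $x^{-1-\alpha}$. By dominated convergence it is equivalent to $f_\alpha(x)$ at infinity. Hence $\mathcal MG=f_\alpha-c_\alpha x^{-1-\alpha}$, and $H$ has at most one zero. ∎

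**Lemma 5.1.** *If $1/2<h<1$ and $c>-e$, the function $G=-h\,\partial_h\gamma-\frac2h(y\gamma)'-c\gamma$ has at most two sign changes.*

*Proof.* A bound on the number of sign changes passes to pointwise limits, so we may assume $c\ne0$. The Laplace transform of $G$ is
$$
\hat G(\lambda)=e^{-\zeta}P(\zeta),\qquad \zeta=\lambda^h,\qquad P(\zeta)=\zeta(\log\zeta-2)-c .
$$

*Step 1: the zeros.* Suppose that $P(re^{i\omega})=0$ with $0<|\omega|<\pi$. The imaginary part gives $\log r=2-\omega\cot\omega>1$. The real part then gives $c=-r\omega/\sin\omega<-e$, which is excluded. On $(0,\infty)$, $P$ has two simple zeros if $c<0$ and one if $c>0$.

Let $D(\lambda)=(\lambda-\lambda_1)(\lambda-\lambda_2)$, where the $\lambda_i$ are the positive zeros of $\hat G$, completed by $\lambda_1=0$ if $c>0$. Then $D>0$ on $(-\infty,0)$. The function $F=\hat G/D$ is positive on $(0,\infty)$. It is continuous and zero-free on the closed upper half-plane minus the origin.

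Take the continuous argument of $F$ that vanishes on $(0,\infty)$, and put $\varphi(u)=-\pi^{-1}\arg F(-u+i0)$ for $u>0$. The behavior of $P$ at zero and at infinity shows that $\arg\{P(\lambda^h)/D(\lambda)\}$ is bounded. Hence $\varphi(u)=\pi^{-1}u^h\sin(\pi h)+O(1)$. We apply the Poisson formula to this bounded harmonic function, and use the usual integral representation of $\lambda^h$. This gives
$$
\log\frac{F(\lambda)}{F(1)}=\int_0^\infty\left(\frac1{\lambda+u}-\frac1{1+u}\right)\varphi(u)\,du. \tag{5.2}
$$

*Step 2: $\varphi'(u)>0$ whenever $\varphi(u)$ is an integer.* Let $\phi=\pi h\in(\pi/2,\pi)$ and $k=-\cot\phi>0$. At $\lambda=-u+i0$ write
$$
\zeta=re^{i\phi}=t(-k+i),\qquad l=\log r-2 .
$$
Then $t$ increases with $u$, and $t\le r$, $kt\le r$. Moreover
$$
P=X-c+iY,\qquad X=-t(kl+\phi),\qquad Y=t(l-k\phi).
$$
Modulo $2\pi$, we have $\pi\varphi=-\arg(e^{-it}P)$.

Suppose first that $t\ge\pi$. Then $X<0$, because $-tkl\le\max_{r>0}r(2-\log r)=e<t\phi$. Since $c>-e$ and $r|l+i\phi|\ge\pi^2/2$, it follows that
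$$
|P|\ge r|l+i\phi|-e\ge(1-2e/\pi^2)\,r|l+i\phi| .
$$
Also $|\zeta P'(\zeta)|=r|l+1+i\phi|\le e^{1/\pi}r|l+i\phi|$, because $\partial_l\log|l+i\phi|\le1/(2\phi)<1/\pi$. Therefore
$$
t\left|\frac{d}{dt}\arg P\right|\le\frac{e^{1/\pi}}{1-2e/\pi^2}<3.1<t,
$$
and $\varphi'>0$ throughout this range.

Suppose now that $t<\pi$. Since $r=t\sqrt{1+k^2}$, we have $l-k\phi<\log\pi-2<-1/2$. In particular $Y<0$. Put $C(t)=X-Y\cot t$, so that $\operatorname{Im}(e^{-it}P)=(c-C)\sin t$. Where $\varphi$ is an integer, $C=c$ and $e^{-it}P=Y/\sin t$. At such a point
$$
\pi\frac{d\varphi}{dt}=\frac{C'(t)\sin^2t}{Y},
$$
so it suffices to show that $C'<0$. Differentiation gives
$$
C'(t)=-k(l+1)-\phi-\cot t+(l-k\phi)\left(\frac t{\sin^2t}-\cot t\right).
$$
The last bracket is positive. The inequality $\log r\ge1-1/r$ gives $-k(l+1)\le k/r\le1/t$. Hence
$$
C'(t)<\frac1t-\frac12\left(\frac t{\sin^2t}+\cot t\right)-\frac\pi2 .
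$$
For $t\le\pi/2$, the first two terms add up to at most $1/t-\cot t\le2/\pi$. For $t\ge\pi/2$, they add up to at most $1/t\le2/\pi$. Thus $C'<0$.

*Step 3: factorization.* As $u\to0$, $\varphi$ tends to $0$ if $c<0$ and to $1$ if $c>0$. Since $P\to-c$ and $Y\sim t\log t$, in both cases $0<\varphi<1$ for small $u$. By Step 2, $\varphi$ stays positive and crosses each integer $j\ge1$ exactly once, at a point $u_j\asymp j^{1/h}$. This is the level crossing condition of Kwaśnicki (2020). Splitting $\varphi$ in (5.2) into its integer and fractional parts gives
$$
\hat G(\lambda)=D(\lambda)\,T(\lambda)\prod_{j\ge1}(1+\lambda/u_j)^{-1}.
$$
Here $T$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and has its argument in $[-\pi,0]$ on the upper half-plane. Such a function is a Stieltjes function: $T(\lambda)=t_0+\int_{[0,\infty)}(\lambda+v)^{-1}\sigma(dv)$, with $t_0\ge0$ and $\sigma$ a positive measure (Schilling et al., 2012, Corollary 7.4). On $\operatorname{Re}\lambda>0$ it is therefore a pointwise limit of finite sums $T_N=\sum_it_i/(\lambda+v_i)$ with $t_i,v_i>0$.

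Choose $M>\max(N,\max_iv_i)$. The rational function $DT_N(1+\lambda/M)^{-2}$ is the Laplace transform of
$$
(A_0+A_1y)e^{-My}+\sum_i\frac{t_iD(-v_i)}{(1-v_i/M)^2}\,e^{-v_iy}
$$
for some real $A_0,A_1$. Multiplied by $e^{My}$, this function is convex, so it has at most two sign changes. Convolution with $u_je^{-u_jy}$ cannot increase that number, since a primitive vanishing at zero has no more sign changes than its derivative.

Let $G_N$ be the result of these convolutions for $j\le N$. On the line $\operatorname{Re}\lambda=1$ its transform converges to $\hat G$. For $N\ge4$ it is dominated there by a multiple of the integrable function $|D|\prod_{j\le4}|1+\lambda/u_j|^{-1}$. Laplace inversion gives $G_N\to G$ pointwise. ∎

*Proof of Theorem 2.1(ii).* By (5.1) and Lemma 5.1, for each $c>-e$ the function $S_\alpha-c$ has at most two positive zeros, counted with multiplicity.

The Fourier transform of $S_\alpha f_\alpha$ is $e^{-\zeta}\zeta(\log\zeta-2)$, with $\zeta=|u|^\alpha$. So $S_\alpha(0)$ is an average of $\zeta(\log\zeta-2)$, and it exceeds the minimum value $-e$. Put $r=1/\alpha\in(1/2,1)$, $\Upsilon=\Gamma'/\Gamma$ and $\kappa(x)=x\{\Upsilon(x+1)-2\}$. Expanding the two inversion integrals at $x=0$ gives
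$$
S_\alpha(x)=\kappa(r)+\frac{\Gamma(3r)}{2\Gamma(r)}\{\kappa(r)-\kappa(3r)\}x^2+O(x^4).
$$
We have $\kappa(r)-\kappa(3r)=r\{4+\Upsilon(r+1)-3\Upsilon(3r+1)\}>0$, because $\Upsilon(3/2)>0$ and $\Upsilon(4)<4/3$. Thus $S_\alpha'(x)>0$ for small $x>0$.

Suppose that $S_\alpha'$ has a first positive zero $x_1$, and take $c=S_\alpha(x_1)>-e$. Then $x_1$ is exactly a double zero of $S_\alpha-c$, and there is no other zero. Hence $S_\alpha\le c$ everywhere. This contradicts $S_\alpha(x)\sim\alpha\log x$, which follows from (2.1). ∎

### 5.2 Proof of the consistency

In this subsection we assume **A1–A3**, and either **B1** or **B2**. Put $w_t(\theta)=\log\{\sigma_t/\sigma_t(\theta)\}$ and $\tilde w_t(\theta)=\log\{\sigma_t/\tilde\sigma_t(\theta)\}$. Up to a term free of the parameters, the criterion in (3.1) is
$$
\tilde L_n(\theta,s,\psi)=\frac1n\sum_{t=1}^n\ell(s+\tilde w_t(\theta),\psi;\eta_t).
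$$
Define $L_n$ in the same way with $w_t$, and write
$$
L_n=\bar L_n+n^{-1/2}M_n,\qquad \bar L_n(\theta,s,\psi)=\frac1n\sum_{t=1}^ng(s+w_t(\theta),\psi).
$$
The next lemma follows the standard arguments of Berkes et al. (2003) and Francq and Zakoïan (2004).

**Lemma 5.2.** *(a) For each multi-index $j$, $\sup_\Theta|\partial^jw_t|$ has moments of all orders, and $\sup_\Theta|\partial^j(\tilde w_t-w_t)|\le K\rho^t$ a.s.*

*(b) If $w_t(\theta)$ a.s. takes its values in a finite set, then $\theta=\theta_0$.*

*(c) $\Sigma$ is positive definite.*

*Proof.* (a) Write $1/\mathcal B_\theta(z)=\sum\pi_kz^k$, so that $0\le\pi_k\le K\rho^k$. Then $\sigma_t^2(\theta)=\sum_kT_k$, with $T_k=\pi_k(1+\sum_ia_i\epsilon_{t-k-i}^2)$. Each $T_k$ is a polynomial in $\theta$ of degree at most $k+1$ with nonnegative coefficients. Since $\sigma_t^2(\theta)\ge\max(1,T_k)$,
$$
|\partial^jT_k|/\sigma_t^2(\theta)\le K(k+1)^{|j|}T_k^\delta\qquad\text{for every }\delta\in(0,1).
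$$
The variables $\epsilon_t$ and $\sup_\Theta\sigma_t(\theta)$ have a fractional moment, so taking $\delta$ small gives the first claim. The difference $\tilde\sigma_t^2(\theta)-\sigma_t^2(\theta)$ and its derivatives are bounded by $K\rho^t$. The second claim follows from the first and the Borel–Cantelli lemma.

(b) Given $\eta_{t-2},\eta_{t-3},\dots$, the ratio $\sigma_t^2(\theta)/\sigma_t^2$ is a linear fractional function of $\eta_{t-1}^2$, whose support is infinite. It must therefore equal the constant $\varrho=a_1/a_{01}$. Since $\eta_t^2$ is nondegenerate, an a.s. relation $e_0+\sum_{k\ge1}e_k\epsilon_{t-k}^2=0$ forces all $e_k$ to vanish. Hence
$$
\mathcal A_\theta/\mathcal B_\theta=\varrho\,\mathcal A_{\theta_0}/\mathcal B_{\theta_0},\qquad \mathcal B_{\theta_0}(1)=\varrho\,\mathcal B_\theta(1).
$$
By **A1**, $\mathcal B_\theta=\mathcal B_{\theta_0}$. So $\varrho=1$ and $\theta=\theta_0$.

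(c) Suppose that a directional derivative at $\theta_0$, denoted by a dot, satisfies $(\sigma_t^2)^{\boldsymbol\cdot}=\varrho\sigma_t^2$ a.s. As above, $\dot{\mathcal A}\mathcal B-\mathcal A\dot{\mathcal B}=\varrho\mathcal A\mathcal B$ and $\dot{\mathcal B}(1)=-\varrho\mathcal B(1)$. So $\mathcal B$ divides $\dot{\mathcal B}$, which has degree at most $p$ and vanishes at zero. Thus $\dot{\mathcal B}=0$, $\varrho=0$ and $\dot{\mathcal A}=0$. ∎

**Lemma 5.3.** *The set $\mathcal K$ is nonempty and compact, and $\alpha<2$ on $\mathcal K$. If $\{s:(s,\psi)\in\mathcal K\}$ is finite for every $\psi$, then a.s. $\hat\theta_n\to\theta_0$ and the distance from $(\hat s_n,\hat\psi_n)$ to $\mathcal K$ tends to zero.*

*Proof.* By **P1**,
$$
\ell(s,\psi;x)\le K+s-(1+\underline\alpha)(s+\log|x|)^+. \tag{5.3}
$$
So $g$ is upper semicontinuous, by Fatou's lemma, and tends to $-\infty$ as $|s|\to\infty$, uniformly in $\psi$. By **A2** it is finite for $\alpha<2$ and equals $-\infty$ for $\alpha=2$. This proves the first claim. The same bound shows that the maximum in (3.1) is attained.

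Let $W_t=1+\sup_\Theta|w_t|$, and choose $M$ with $(1+\underline\alpha)\mathbb P[\log|\eta_t|-W_t>-M]>1$. By (5.3), Lemma 5.2(a) and the ergodic theorem, a.s. $\tilde L_n\le K-c|s|$ for all large $n$. Since $\tilde L_n(\theta_0,\xi)\to\max g$ for $\xi\in\mathcal K$, the sequence $\hat s_n$ is bounded.

We can now use Wald's compactness argument (van der Vaart, 1998, Theorem 5.14), with the ergodic theorem as law of large numbers. The summands are continuous and are locally bounded above by an integrable variable. Replacing $w_t$ by $\tilde w_t$ shifts $s$ by at most $K\rho^t$, which is absorbed by the suprema over neighborhoods in that argument. Hence every limit point of the estimator maximizes $Eg(s+w_t(\theta),\psi)$. At such a point $(s+w_t(\theta),\psi)\in\mathcal K$ a.s., and Lemma 5.2(b) gives $\theta=\theta_0$. ∎

**Lemma 5.4.** *On a compact box of parameters with $\theta\in\Theta$ and $\alpha<2$, and for every $k$, we have $\|\tilde L_n-L_n\|_{C^k}=O(1/n)$ a.s. and $\|M_n\|_{C^k}=O_P(1)$.*

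*Proof.* The first bound follows from **P2** and Lemma 5.2(a). Each derivative of $\sqrt nM_n$ is a sum of stationary martingale differences. By the same two facts, their variance is bounded on the box. Every $L^2$ Sobolev norm of $M_n$ thus has a bounded second moment, and the Sobolev embedding theorem gives the second bound. ∎

The finiteness condition of Lemma 5.3 is verified in Lemma 5.6 for Theorem 3.1, and in Lemma 5.7 for Theorem 4.1.

### 5.3 Construction of the innovation law in Theorem 3.1

Assume **B1**. Write $f_*=f_{\underline\alpha}$, $d_1=\alpha-\underline\alpha$, $d_2=\beta^2+\mu^2$, and
$$
\Delta_\psi(x)=\frac12\log\frac{f(x,\psi)f(-x,\psi)}{f_*(x)^2}.
$$
For symmetric innovations, $g(s,\psi)-g(s,\psi_*)=E\Delta_\psi(e^s\eta_t)$.

**Lemma 5.5.** *There is $x_0>0$, and for each $M>0$ there is $x_M>x_0$, such that for all $\psi\in\Psi$:*

*(a) $\Delta_\psi(x)\le K(d_1+d_2)$ for all $x$;*

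*(b) $\Delta_\psi(x)\le Kd_1-cd_2$ for $|x|\le x_0$;*

*(c) $\Delta_\psi(x)\le-Md_1+d_2/M$ for $|x|\ge x_M$.*

*Proof.* Fix $\alpha_1\in(\underline\alpha,2)$. If $\alpha\ge\alpha_1$, then $d_1$ is bounded away from zero, and $\Delta_\psi(x)\le K-(\alpha_1-\underline\alpha)\log(1+|x|)$ by **P1**. The three claims follow.

If $\alpha\le\alpha_1$, write $\Delta_\psi=\log(f_\alpha/f_*)+\Lambda$. By (2.1), the first term is at most $d_1(K-\log^+|x|)$. The function $\Lambda$ is even in $(\beta,\mu)$ and vanishes at $(0,0)$. Its Hessian in $(\beta,\mu)$ is bounded. As $|x|\to\infty$, this Hessian converges uniformly to that of the concave function $\frac12\log(1-\beta^2)$. This proves (a) and (c).

By smoothness, $|\Lambda(x)-\Lambda(0)|\le K|x|d_2$ for $|x|\le1$. Also $\Lambda(0)=\log\{f(0,\psi)/f_\alpha(0)\}$, and
$$
f_\alpha(0)-f(0,\psi)=\frac1\pi\int_0^\infty e^{-u^\alpha}\left[1-\cos\{\mu u+\vartheta(u^\alpha-u)\}\right]du\ge cd_2 .
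$$
For the last inequality, restrict the integral to small $u$ and use $1-\cos x\ge x^2/3$ for $|x|\le1$. The resulting quadratic form in $(\beta,\mu)$ is positive definite, uniformly in $\alpha\in[\underline\alpha,\alpha_1]$. This proves (b). ∎

**Lemma 5.6.** *There is a symmetric, infinitely divisible law, with a positive $C^\infty$ density and tail equivalent to $Kx^{-\alpha_0}$, such that:*

*(a) $\mathcal K=\{(0,\psi_*)\}$;*

*(b) $g(s,\psi_*)=g(0,\psi_*)-c_*s^{2m}+O(|s|^{2m+1})$ on $\mathbb R$, for some $c_*>0$;*

*(c) $g(s,\psi)-g(s,\psi_*)\le-c(d_1+d_2)$ for $|s|\le1$ and $\psi\in\Psi$.*

*Proof.* Let $H$ be the function of Proposition 2.1 for the index $\underline\alpha$. We first solve the problem exactly with an infinite measure, and then turn this measure into a probability law.

*Step 1: an exact solution.* For $0<\lambda<\underline\alpha$ put
$$
k(\lambda)=-\int H''(y)e^{\lambda y}dy=-\lambda^2\int H(y)e^{\lambda y}dy .
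$$
This function is analytic. It is positive near zero and tends to $-\infty$ as $\lambda\uparrow\underline\alpha$, because $d>0$ in Proposition 2.1. The existence of the resulting zero is the essential use of $\underline\alpha>1$.

Let $\lambda_*$ be the smallest zero and $r$ its order, so that $k(\lambda)\sim k_0(\lambda_*-\lambda)^r$ with $k_0>0$. For small $\kappa>0$ set $\lambda_j=\lambda_*-(j+1)\kappa$ and
$$
\nu(y)=\sum_{j=0}^{2m-2}(-1)^j\binom{2m-2}j\frac{e^{\lambda_jy}}{k(\lambda_j)} .
$$
Then $k_0\kappa^re^{-\lambda_0y}\nu(y)$ is a polynomial in $x=e^{-\kappa y}$. As $\kappa\to0$, its coefficients tend to those of
$$
\sum_{j=0}^{2m-2}(-1)^j\binom{2m-2}j\frac{x^j}{(j+1)^r}=\frac1{(r-1)!}\int_0^1(1-xu)^{2m-2}|\log u|^{r-1}du .
$$
This polynomial is positive on $\mathbb R$ and has exact degree $2m-2$. We can therefore fix $\kappa$ such that $\nu>0$ and all $\lambda_j>0$. By construction,
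$$
\int H''(y+s)\nu(y)\,dy=-e^{-\lambda_0s}(1-e^{\kappa s})^{2m-2}.
$$
Thus $\int H'(y+s)\nu(y)\,dy$ decreases strictly to zero as $s\to\infty$, and $v=\int H'\nu$ is positive. The function
$$
V(s)=\int H(y+s)\nu(y)\,dy-vs
$$
is strictly concave, with $V'(0)=\dots=V^{(2m-1)}(0)=0$ and $V^{(2m)}(0)<0$.

*Step 2: stability under perturbation.* The functions $H',\dots,H^{(2m-1)}$ are linearly independent on $[0,1]$. Indeed, a relation would extend to $\mathbb R$ by analyticity. The nonzero integrable function $H''$ would then solve a linear differential equation with constant coefficients, which the Fourier transform excludes.

Choose continuous $\chi_j$ supported in $[0,1]$ with $\int H^{(i)}\chi_j=\mathbf 1_{i=j}$ for $1\le i,j\le2m-1$. Let $\nu_z=\nu+\sum z_j\chi_j$, and define $V_z$ from $\nu_z$ with the same $v$. For suitable $s_0,z_0>0$, we have $\nu_z>0$ for $|z|\le z_0$, and the family $U_z=V_z$ satisfies
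$$
\begin{gathered}
\sup_z\left|\big(U_z^{(j)}(0)\big)_{j=1}^{2m-1}-z\right|<z_0,\qquad
\sup_{z,\,|s|\le s_0}U_z^{(2m)}(s)<0,\\
\sup_{z,\,|s|\ge s_0}\frac{U_z(s)-U_z(0)}{|s|}<0 .
\end{gathered} \tag{5.4}
$$
All suprema are over $|z|\le z_0$.

Call an approximation of a family *admissible* if it converges in $C^{2m}$ on compact sets, uniformly in $z$, and is eventually bounded above by a fixed function $K-c|s|$. An admissible approximation of a family satisfying (5.4) eventually satisfies (5.4), with uniform margins.

*Step 3: truncation.* The functions $V_{z,T}(s)=\int_{-T}^TH(y+s)\nu_z(y)\,dy-vs$ approximate $V_z$ admissibly as $T\to\infty$. Only the upper bound needs proof.

Removing $(-\infty,-T)$ from the integral changes it by $o(1)(1+|s|)$. If $s\ge y_1-T$, removing $(T,\infty)$ decreases it. If $s<y_1-T$, the integrand is negative on $(-\infty,T]$. In that case fix $T_0$ with $\inf_z\int_0^{T_0}\nu_z>v$, which is possible because $\nu(y)\to\infty$ as $y\to\infty$. Since $H(y)\le(1+\underline\alpha)y+K$, for large $T$ we get
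$$
V_{z,T}(s)\le\int_0^{T_0}H(y+s)\nu_z(y)\,dy-vs\le K-c|s| .
$$
We fix $T$ such that $V_{z,T}$ satisfies (5.4).

*Step 4: a probability law.* Let $\Pi_z$ be the symmetric measure on $\mathbb R$ whose image under $x\mapsto\log|x|$ is $\nu_z\mathbf 1_{[-T,T]}\,dy$. It has compact support and a bounded density. Take the following independent variables:

* a compound Poisson variable $J$ with Lévy measure $\delta\Pi_z$;
* variables $Z_0,Z_1,\dots$ with density $f_{\alpha_0}$;
* a Poisson variable $N$.

For small $\delta>0$, choose the mean of $N$ so that the event $E_0=\{N=0\text{ and }J\text{ has no jump}\}$ has probability $\pi_0=\underline\alpha/(1+\underline\alpha+\delta v)$. Define
$$
\eta=e^{-A}Z_0+J+e^A(Z_1+\dots+Z_N). \tag{5.5}
$$
This law is symmetric and infinitely divisible, and has a positive $C^\infty$ density. It is the law of $J+(e^{-\alpha_0A}+Ne^{\alpha_0A})^{1/\alpha_0}Z_0$, so its tail is equivalent to $Kx^{-\alpha_0}$. Its convolution roots have the same form, which justifies Remark 3.2.

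Up to terms free of $s$, $\ell(s,\psi_*;x)$ equals both $s+\log\{f_*(e^sx)/f_*(0)\}$ and $H(s+\log|x|)-\underline\alpha s$. We use the first expression on $E_0$ and the second on its complement. Since $\pi_0-\underline\alpha(1-\pi_0)=-\pi_0\delta v$, the function $g(s,\psi_*)/(\pi_0\delta)$ differs by a constant from
$$
\begin{aligned}
U_z(s)={}&-vs+\sum_{j\ge1}\frac{\delta^{j-1}}{j!}\int E\,H(s+\log|x+e^{-A}Z_0|)\,\Pi_z^{*j}(dx)\\
&+\frac1\delta E\log\frac{f_*(e^{s-A}Z_0)}{f_*(0)}+\frac1{\pi_0\delta}E\left[H(s+\log|\eta|)\mathbf 1_{N\ge1}\right].
\end{aligned} \tag{5.6}
$$
Let $V_{z,T,\delta}$ be the first line of (5.6) with $e^{-A}Z_0$ deleted. The mass and the density of $\Pi_z^{*j}$ are at most $K^j$, and its support lies in $[-je^T,je^T]$. Hence $V_{z,T,\delta}-V_{z,T}$ is $O(\delta)(1+|s|)$, and its derivatives are $O(\delta)$. So $V_{z,T,\delta}$ satisfies (5.4) for small $\delta$.

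For fixed $\delta$, $U_z$ approximates $V_{z,T,\delta}$ admissibly as $A\to\infty$, for three reasons.

* A finite measure $\Pi$ with a bounded density satisfies $\int\big|\log|1+u/x|\big|\,\Pi(dx)\le K|u|^\varrho$ for each $\varrho\in(0,1)$. Take $\varrho<\alpha_0$. Since $H$ has bounded derivatives, deleting $e^{-A}Z_0$ changes the first line and its derivatives by $O(e^{-\varrho A})$, uniformly in $s$.
* The first term of the second line is nonpositive. It tends to zero in $C^{2m}$ on compact sets, by dominated convergence.
* Given $N\ge1$, the density of $\eta$ is at most $Ke^{-A}$, so $\mathbb P[\log|\eta|<A-u\mid N\ge1]\le Ke^{-u}$. By Proposition 2.1, the last term and its derivatives tend to zero uniformly on $s\ge-A/2$. For $s<-A/2$ this term is at most $K$, which is $o(1)|s|$.

Thus $U_z$ satisfies (5.4) for all large $A$, with margins independent of $A$.

The law (5.5) is continuous in $z$ for total variation. Hence $z\mapsto z-(U_z^{(j)}(0))_{j=1}^{2m-1}$ is continuous, and by (5.4) it maps the ball $|z|\le z_0$ into itself. Brouwer's theorem gives a point $z$ at which the first $2m-1$ derivatives of $U_z$ vanish at zero. We take this $z$. Taylor's formula, **P2** and (5.4) give (b). They also show that zero is the unique maximizer of $g(\cdot,\psi_*)$.

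*Step 5: the other values of $\psi$.* As $\delta\to0$, the probabilities of $E_0$ and of $\{N\ge1\}$ tend to $\underline\alpha/(1+\underline\alpha)$ and $1/(1+\underline\alpha)$. Both limits exceed $1/3$, and the remaining probability is $O(\delta)$.

Let $|s|\le A/2$. For small $\delta$ and large $A$, each of the events $\{|e^s\eta|\le x_0\}$ and $\{|e^s\eta|\ge x_M\}$ then has probability at least $1/3$. The complement of their union has probability $O(\delta)+o(1)$ as $A\to\infty$. Lemma 5.5 gives
$$
g(s,\psi)-g(s,\psi_*)\le\left(K-\frac M3\right)d_1+\left(-\frac c3+\frac1M+O(\delta)+o(1)\right)d_2,
$$
uniformly in $z$. Choose $M$ large, then $\delta$ small, then $A$ large. The inequality in (c) then holds for all $|s|\le A/2$.

For $|s|>A/2$, Lemma 5.5(a) and (5.4) give $g(s,\psi)\le g(0,\psi_*)-c\delta A+K$. This is less than $g(0,\psi_*)$ for large $A$, which proves (a). ∎

### 5.4 Proof of the rate in Theorem 3.1

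Multiply the variable of Lemma 5.6 by $e^{-s_*}$. This translates $g$ in $s$, up to an additive constant, and moves the maximizer to $(s_*,\psi_*)$.

Write $\mathcal A_{\theta_0}(z)/\mathcal B_{\theta_0}(z)=\sum e_kz^k$ and fix $0<r<\alpha_0/2$. Take $s_*$ so large that $E|\eta_t|^{2r}\sum e_k^r<1$. Iterating the equation
$$
\sigma_t^2=1/\mathcal B_{\theta_0}(1)+\sum_{k\ge1} e_k\eta_{t-k}^2\sigma_{t-k}^2
$$
then yields a series with a finite moment of order $r$. This solution satisfies **A3**, and Lemma 5.3 gives $(\hat\theta_n,\hat s_n,\hat\psi_n)\to(\theta_0,s_*,\psi_*)$ a.s.

Use the coordinate $u=(\theta-\theta_0,s-s_*)$, and put $D_t=(\partial w_t(\theta_0)/\partial\theta',1)'$. By Lemma 5.2(c), $ED_tD_t'$ is positive definite. The polynomial $Q(u)=c_*E(D_t'u)^{2m}$ is therefore strictly convex, and $Q(u)\ge c|u|^{2m}$. Lemmas 5.6(b) and 5.2(a) and the ergodic theorem give, a.s.,
$$
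\bar L_n(u,\psi_*)=\max g-Q(u)+o(|u|^{2m})\qquad\text{as }n\to\infty,\ u\to0 .
$$
For small $u$ and large $n$, the proportion of dates with $|s-s_*+w_t(\theta)|>1$ is as small as we wish. Lemmas 5.6(c) and 5.5(a) then give
$$
\bar L_n(u,\psi)\le\bar L_n(u,\psi_*)-c|\psi-\psi_*|^2 .
$$
By Lemma 5.4, it follows that $\hat u_n$ maximizes $L_n(\cdot,\psi_*)$ near zero up to an error $O_P(1/n)$. Comparison with $u=0$ yields
$$
c|\hat u_n|^{2m}\le O_P(n^{-1/2})|\hat u_n|+O_P(1/n).
$$
Hence $\hat u_n=O_P(r_n)$, where $r_n=n^{-1/(4m-2)}$. Note that $r_n^{2m}=n^{-1/2}r_n$ and $nr_n^{2m}\to\infty$. Uniformly for $x$ in compact sets,
$$
r_n^{-2m}\{L_n(r_nx,\psi_*)-L_n(0,\psi_*)\}=x'Y_n-Q(x)+o_P(1),\qquad Y_n=\frac1{\sqrt n}\sum_{t=1}^nD_t\,\ell_s(s_*,\psi_*;\eta_t).
$$
By the martingale central limit theorem, $Y_n$ converges in law to $Y\sim\mathcal N(0,E\ell_s^2\cdot ED_tD_t')$. This law is nondegenerate, since $\eta_t$ is unbounded and $\ell_s\to-\underline\alpha$ at infinity. The argmax theorem gives
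$$
n^{1/(4m-2)}\,\hat u_n\ \xrightarrow{\ \mathcal L\ }\ (\nabla Q)^{-1}(Y). \tag{5.7}
$$
The polynomial map $\nabla Q$ sends Lebesgue null sets to null sets, so the limit has a density. The vector $W$ consists of its first $p+q$ coordinates. ∎

### 5.5 Proof of the asymptotic normality in Theorem 4.1

**Lemma 5.7.** *Under **A2**, let $(s,\alpha)$, with $\alpha<2$, be a local maximizer of the symmetric criterion $g$ over $\mathbb R$ times an interval of indices. If $\alpha\le1$, or if $\alpha$ is interior to the interval, then $g_{ss}(s,\alpha)<0$.*

*Proof.* Put $X=e^s|\eta_t|>0$. If $\alpha\le1$, then $g_{ss}=E[XR_\alpha'(X)]<0$ by Theorem 2.1(i). If $\alpha>1$ is interior, the Hessian of $g$ is negative semidefinite. So $g_{ss}\le0$, and $g_{ss}=0$ would imply $g_{s\alpha}=0$. But Theorem 2.1(ii) gives
$$
\alpha\,g_{s\alpha}+\frac2\alpha\,g_{ss}=-E[XS_\alpha'(X)]<0,
$$
which excludes this. ∎

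Under **B2**, the lemma applies at every point of $\mathcal K$. The sections of the compact set $\mathcal K$ are then discrete, hence finite, and Lemma 5.3 gives the consistency. Moreover $g_{ss}\le-c$ near $\mathcal K$. Since $\eta_t$ is unbounded and $\ell_s\to-\alpha$ at infinity, we have $0<\tau<\infty$ on $\mathcal K$.

Write $\hat\xi_n=(\hat s_n,\hat\psi_n)$, $\dot w_t=\partial w_t(\theta_0)/\partial\theta$ and $\bar w=E\dot w_t$. On a compact box with $\alpha<2$ that contains a neighborhood of $\mathcal K$, define
$$
\mathbb G_n(\xi)=M_n(\theta_0,\xi),\qquad
\mathbb V_n(\xi)=(\partial_\theta-\bar w\,\partial_s)M_n(\theta_0,\xi)=\frac1{\sqrt n}\sum_{t=1}^n(\dot w_t-\bar w)\{\ell_s(\xi;\eta_t)-g_s(\xi)\}.
$$
By the martingale central limit theorem and Lemma 5.4, $(\mathbb G_n,\mathbb V_n)$ converges weakly, in the uniform norm, to a continuous Gaussian process $(\mathbb G,\mathbb V)$. The summands of $\mathbb G_n$ depend only on $\eta_t$, while $\dot w_t-\bar w$ is centered and independent of $\eta_t$. So $\mathbb G$ and $\mathbb V$ are independent. For $\xi\in\mathcal K$, the variance of $\mathbb V(\xi)$ is $E\ell_s(\xi;\eta_t)^2\,\Sigma$.

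We first find the limit of $\hat\xi_n$. We have $\bar L_n\le\max g$, with equality on $\{\theta_0\}\times\mathcal K$. Lemma 5.4 and the consistency thus give
$$
\mathbb G_n(\hat\xi_n)\ge\max_{\mathcal K}\mathbb G_n-o_P(1).
$$
Let $\xi\ne\xi'$ be in $\mathcal K$. The variable $\ell(\xi;\eta_t)-\ell(\xi';\eta_t)$ has mean zero. As $|x|\to\infty$, $\ell(\xi;x)-\ell(\xi';x)$ tends to $\pm\infty$ if $\alpha\ne\alpha'$, and to $\alpha(s'-s)\ne0$ otherwise. Hence $\operatorname{Var}\{\mathbb G(\xi)-\mathbb G(\xi')\}>0$.

A continuous Gaussian process on a compact metric space with this property has a.s. a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Let $\xi_*$ be the maximizer of $\mathbb G$ on $\mathcal K$. The argmax theorem shows that $(\hat\xi_n,\mathbb V_n)$ converges in law to $(\xi_*,\mathbb V)$, and $\xi_*$ is independent of $\mathbb V$.

For large $n$, both $\partial_\theta\tilde L_n$ and $\partial_s\tilde L_n$ vanish at the estimator. The second equation gives
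$$
g_s(\hat\xi_n)=O(|\hat\theta_n-\theta_0|)+O_P(n^{-1/2}).
$$
Taylor's formula and the ergodic theorem give
$$
(\partial_\theta-\bar w\,\partial_s)\bar L_n(\hat\theta_n,\hat\xi_n)=o(1)\,g_s(\hat\xi_n)+\{g_{ss}(\hat\xi_n)\Sigma+o(1)\}(\hat\theta_n-\theta_0).
$$
By Lemma 5.4, the left side equals $-n^{-1/2}\{\mathbb V_n(\hat\xi_n)+o_P(1)\}$. Therefore
$$
\sqrt n(\hat\theta_n-\theta_0)=-\frac{\Sigma^{-1}\mathbb V_n(\hat\xi_n)}{g_{ss}(\hat\xi_n)}+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ -\frac{\Sigma^{-1}\mathbb V(\xi_*)}{g_{ss}(\xi_*)},
$$
jointly with $\hat\xi_n$. Given $\xi_*$, the limit is $\mathcal N(0,\tau^2(\xi_*)\Sigma^{-1})$.

Finally, **P2**, Lemma 5.2(a) and the uniform ergodic theorem give $\hat\Sigma_n\to\Sigma$ and $\hat\tau_n-\tau(\hat\xi_n)\to0$ a.s. The studentized limit follows. ∎

Corollary 4.1 follows from Theorems 3.1 and 4.1.
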